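\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\sT{{\sf T}}
\def\normal{{\sf N}}
\def\Ber{{\sf Ber}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\md{{\rm d}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cM{{\cal M}}
\def\hx{\widehat{x}}
\def\hX{\widehat{X}}
\def\hq{\widehat{q}}
\def\oL{\overline{L}}
\def\Mmmse{{\sf M\text{-}mmse}}
\def\Smmse{{\sf S\text{-}mmse}}
\def\MSEAMP{{\sf MSE_{AMP}}}
\newcommand\norm[1]{\lVert#1\rVert}

\title{A Direct Proof that Approximate Message Passing\\ is Optimal for Sparse PCA}
\author{Claude}
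\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deshpande and Montanari found the limiting minimum mean squared error (MMSE) of the spiked Wigner model with a Bernoulli signal, and showed that Approximate Message Passing (AMP) attains it, when a scalar fixed point equation has a single solution. We give a short proof of their theorem. The lower bound on the error follows from the pigeonhole principle, the Gaussian Poincar\'e inequality and symmetry. It works at one signal-to-noise ratio at a time and uses no mutual information or free energy. Their theorem also asserts that the MMSE has a limit when there are several solutions. The original argument for that clause has a gap, and we prove it separately in an appendix.
\end{abstract}

\section{Introduction}

Let $x\in\{0,1\}^n$ have independent $\Ber(\eps)$ coordinates, with $0<\eps<1$. In the \emph{spiked Wigner} model one observes
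\begin{align}
Y_\lambda=\sqrt{\frac{\lambda}{n}}\,xx^\sT+Z, \label{eq:model}
\end{align}
where $Z$ is symmetric and $(Z_{ij})_{i\le j}$ are i.i.d.\ $\normal(0,1)$, independent of $x$. The smallest error with which $X=xx^\sT$ can be estimated is
\begin{align*}
\Mmmse(\lambda,n)=\frac{1}{n^2}\,\E\norm{X-\E\{X|Y_\lambda\}}_F^2 .
\end{align*}
Its limit is described by a scalar problem. For independent $X_0\sim\Ber(\eps)$ and $N\sim\normal(0,1)$, let $\Smmse(X_0,y)$ be the MMSE of $X_0$ given $\sqrt{y}X_0+N$, and put
\begin{align*}
F(y)=\eps-\Smmse(X_0,y)=\E\big\{\E\{X_0|\sqrt yX_0+N\}^2\big\}.
\end{align*}
This paper gives a new proof of the following result, in which $\hX^t$ is the estimate computed by $t$ steps of AMP.

\begin{theorem}[Deshpande and Montanari \cite{DM}]\label{thm:intro}
There is an $\eps_c\in(0,1)$ such that, whenever $\eps>\eps_c$ and $\lambda\ge0$,
\begin{align*}
\lim_{t\to\infty}\lim_{n\to\infty}\frac1{n^2}\E\norm{\hX^t-X}_F^2=\lim_{n\to\infty}\Mmmse(\lambda,n).
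\end{align*}
For $\lambda>0$ both sides equal $\eps^2-y_*^2/\lambda^2$, where $y_*=\lambda F(y_*)$.
\end{theorem}

\begin{remark}
The idea is that the Bayes estimator solves the same fixed point equation as AMP. We give it a few extra rows of data, stopping when one more row would hardly move its posterior mean. By Tweedie's formula and the Poincar\'e inequality, such a row is nearly Gaussian. The last row of $Y_\lambda$ therefore acts as a scalar Gaussian channel for $x_n$. Since $x_n$ is a typical coordinate, the equation follows.
\end{remark}

\begin{remark}\label{rem:gap}
The precise form of the result, \cite[Theorem 2]{DM}, makes two assertions. The first is the formula, with almost sure optimality of AMP, for all $\eps$ above a threshold $\eps_*$. This is Theorem~\ref{thm:main} below, and it is the proof of this assertion that we simplify.

The second is that $\Mmmse(\lambda,n)$ converges for every $\lambda$, even if $\eps\le\eps_*$. Its proof in the arXiv version of \cite{DM} bounds an MMSE at ratio $(n-1)\lambda/n$ by the MMSE at ratio $\lambda$, whereas monotonicity gives the reverse inequality. Later work covers all but countably many $\lambda$ \cite{LM}. We know of no earlier proof at a first-order phase transition, so we supply one (Theorem~\ref{thm:exist}). That proof is longer, and nothing else in the paper depends on it.
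\end{remark}

\subsection*{Background and Motivation}

Any proof of Theorem~\ref{thm:intro} has to compute the error of AMP, and state evolution does this. The difficulty is to show that no estimator does better. The proofs we know all pass through the mutual information $I(X;Y_\lambda)$.

The argument of \cite{DM}, developed further in \cite{DAM}, compares the areas under two error curves. It needs the I-MMSE identity, an explicit potential differentiated along the curve of fixed points, the behaviour of that potential as $\lambda\to\infty$, and an exchange of the limit in $n$ with an integral over all $\lambda$. The fixed point must be unique at every $\lambda$.

Later proofs first establish the replica formula for $I(X;Y_\lambda)/n$, by spatial coupling \cite{BDM}, the Aizenman--Sims--Starr scheme \cite{LM}, adaptive interpolation \cite{BMa} or Hamilton--Jacobi equations \cite{Mou}. The shortest we know is by El Alaoui and Krzakala \cite{EK}. It uses two interpolations, Laplace's method and two concentration estimates. To reach the MMSE one then applies the I-MMSE identity and differentiates the variational formula.

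These methods give more than Theorem~\ref{thm:intro}, because they choose among several fixed points. When there is only one, no choice is needed, and our proof of Theorem~\ref{thm:main} uses none of the steps just listed.

\subsection*{Other related work}

Isolating one coordinate is the cavity method of statistical physics. The use of a little side information to regularize a posterior is due to Montanari \cite{Mon}, who derived fixed point equations in this way for sparse observation systems. Lelarge and Miolane \cite{LM} use it for the present model inside a free energy computation.

The work closest in spirit to ours is that of Reeves and Pfister \cite{RP} on compressed sensing. They show that a new measurement is nearly Gaussian when a second difference of the mutual information is small, and deduce a fixed point equation at almost every sampling rate. Mordecki, Rahman and S\'aenz \cite{MRS} compare cavity measures in Hellinger distance, with overlap concentration as an input. What we add is Lemma~\ref{lem:gauss}, which leads in one step from a small martingale increment to the scalar channel, and the short deduction of the matrix MMSE from it.

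\subsection*{Organization}

Section~\ref{sec:results} recalls the algorithm and states the results. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:intro}. The appendix proves Theorem~\ref{thm:exist}. We do not treat the Wishart analogue, which \cite{DM} states without proof.

\section{Algorithm and main results}\label{sec:results}

\subsection{Approximate Message Passing}

Put $A=Y_\lambda/\sqrt n$ and $x^0=\hx^{-1}=0$. For $t\ge0$, Bayes-optimal AMP computes
\begin{align*}
\hx^t=f_t(x^t),\qquad x^{t+1}=A\hx^t-\Big(\frac1n\sum_{i=1}^nf_t'(x_i^t)\Big)\hx^{t-1},\qquad \hX^t=\hx^t(\hx^t)^\sT .
\end{align*}
The function $f_t(u)=\E\{X_0|U_t=u\}$ acts on each coordinate. Here $U_t=\mu_tX_0+\sqrt{\tau_t}N$, with $\mu_0=\tau_0=0$ and\footnote{Thus $f_0\equiv\eps$, as the state evolution of \cite{DM} prescribes. Starting from $\hx^0=0$, that is, from $f_0\equiv0$, delays the orbit by one step.}
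\begin{align*}
\mu_{t+1}=\sqrt\lambda\,\E\{X_0f_t(U_t)\},\qquad \tau_{t+1}=\E\{f_t(U_t)^2\}.
\end{align*}
Each $f_t$ is constant or logistic, so $f_t$ and $f_t'$ are bounded and Lipschitz. We write $\MSEAMP(\lambda,t)=n^{-2}\norm{\hX^t-X}_F^2$.

\subsection{State evolution}

Like \cite{DM}, we quote the state evolution theorem \cite{BMo,JM}; see \cite[Section 3]{FVRS} for its spiked form. If $\psi:\reals^2\to\reals$ satisfies $|\psi(a)-\psi(b)|\le C(1+\norm a+\norm b)\norm{a-b}$, then for each fixed $t$, almost surely,\footnote{The theorem is usually stated with $\Var(Z_{ii})=2$. Passing to that convention adds to $A$ a diagonal matrix whose norm tends to $0$ almost surely. Since the operator norm of $A$ stays bounded, induction on $t$ shows that each iterate moves by $o(\sqrt n)$, which does not affect \eqref{eq:SE}.}
\begin{align}
\lim_{n\to\infty}\frac1n\sum_{i=1}^n\psi(x_i,x_i^t)=\E\,\psi(X_0,U_t). \label{eq:SE}
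\end{align}
We use it only to compute the error of the algorithm. It plays no part in the lower bound.

\subsection{Main Result}

The function $F$ is continuous, with values in $[\eps^2,\eps]$. By \cite[Proposition 9]{GWSV},
\begin{align}
F'(y)=\E\big\{\Var(X_0|\sqrt yX_0+N)^2\big\}, \label{eq:Fprime}
\end{align}
so it is nondecreasing and Lipschitz. In the variable $q=y/\lambda$, the fixed point equation reads
\begin{align}
q=F(\lambda q). \label{eq:fp}
\end{align}
It has a smallest solution $q_-$ and a largest solution $q_+$, both in $[\eps^2,\eps]$.

\begin{definition}
Let $\eps_*$ be the least number such that $q_-=q_+$ for all $\eps>\eps_*$ and all $\lambda>0$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix $\eps$ and $\lambda\ge0$ for which \eqref{eq:fp} has a single solution $q_*$. Then, almost surely,
\begin{align*}
\lim_{n\to\infty}\Mmmse(\lambda,n)=\eps^2-q_*^2=\lim_{t\to\infty}\lim_{n\to\infty}\MSEAMP(\lambda,t).
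\end{align*}
In particular this holds for every $\eps>\eps_*$ and every $\lambda\ge0$. Moreover $\eps_*\le1/2$.
\end{theorem}

Since $0\le\MSEAMP\le1$, Theorem~\ref{thm:intro} follows by bounded convergence. For the clause discussed in Remark~\ref{rem:gap}, let $\cM$ be the set of maximizers on $[0,1]$ of
\begin{align*}
\phi(q)=\frac\lambda2\int_0^q\big(F(\lambda r)-r\big)\,\md r .
\end{align*}

\begin{theorem}\label{thm:exist}
For every $\eps\in(0,1)$ and $\lambda\ge0$, the sequence $\Mmmse(\lambda,n)$ converges. For $\lambda>0$ the set $\cM$ is finite, and the limit is $\eps^2-\E\{(\arg\max_{q\in\cM}\Gamma_q)^2\}$, where $\Gamma$ is the centered Gaussian vector with covariance \eqref{eq:cov}.
\end{theorem}

Theorems~\ref{thm:main} and \ref{thm:exist} together contain every assertion of \cite[Theorem 2]{DM}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The theorem rests on two propositions, which hold for all $\eps$ and $\lambda$.

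\begin{proposition}\label{prop:amp}
Almost surely, $\lim_{t\to\infty}\lim_{n\to\infty}\MSEAMP(\lambda,t)=\eps^2-q_-^2$.
\end{proposition}

\begin{proposition}\label{prop:lower}
We have $\liminf_{n\to\infty}\Mmmse(\lambda,n)\ge\eps^2-q_+^2$.
\end{proposition}

Since $\Mmmse(\lambda,n)\le\E\,\MSEAMP(\lambda,t)$, Proposition~\ref{prop:amp} gives $\limsup_n\Mmmse(\lambda,n)\le\eps^2-q_-^2$. When $q_-=q_+$ this matches Proposition~\ref{prop:lower}.

It remains to bound $\eps_*$. A variable in $[0,1]$ has variance at most $1/4$, and dividing the scalar observation by $\sqrt y$ shows that $\Smmse(X_0,y)\le1/y$. For $\eps>1/2$, Eq.~\eqref{eq:Fprime} thus gives $yF'(y)\le1/4<\eps^2\le F(y)$. So $F(y)/y$ is strictly decreasing, and \eqref{eq:fp} has one solution. \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop:amp}}

As $f_t$ is a conditional expectation, $\E\{X_0f_t(U_t)\}=\tau_{t+1}$. Hence $\mu_t=\sqrt\lambda\,\tau_t$ and $\tau_{t+1}=F(\lambda\tau_t)$. Since $\tau_0=0$ and $F$ is continuous and nondecreasing, $\tau_t$ increases to $q_-$. By \eqref{eq:SE}, almost surely,
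\begin{align*}
\MSEAMP(\lambda,t)=\frac{\norm x^4-2\<x,\hx^t\>^2+\norm{\hx^t}^4}{n^2}\longrightarrow\eps^2-\tau_{t+1}^2 . \tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Proposition \ref{prop:lower}}

The following lemma says that a random vector can be replaced by its mean if one noisy observation hardly moves that mean.

\begin{lemma}\label{lem:gauss}
Let $X_0\sim\Ber(\eps)$, $z\sim\normal(0,I_d)$ and a finitely valued $v\in\reals^d$ be independent. Put $\bar v=\E v$ and $D=\E\norm{\E\{v|v+z\}-\bar v}^2$. Then
\begin{align*}
\Big|\E\big\{\E\{X_0|X_0v+z\}^2\big\}-F(\norm{\bar v}^2)\Big|\le\sqrt D .
\end{align*}
\end{lemma}

\begin{proof}
The density of $v+z$ with respect to $\gamma=\normal(\bar v,I_d)$ is $f(w)=\E\exp\{\<w-\bar v,v-\bar v\>-\norm{v-\bar v}^2/2\}$. Differentiating gives Tweedie's formula, $\nabla\log f(w)=\E\{v|v+z=w\}-\bar v$. Let $a=\int\sqrt f\,\md\gamma$. The Gaussian Poincar\'e inequality $\Var_\gamma(h)\le\int\norm{\nabla h}^2\md\gamma$ \cite[Theorem 3.20]{BLM}, with $h=\sqrt f$, gives $1-a^2\le D/4$. By Cauchy--Schwarz,
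\begin{align*}
\int|f-1|\,\md\gamma=\int|\sqrt f-1|(\sqrt f+1)\,\md\gamma\le\sqrt{(2-2a)(2+2a)}\le\sqrt D .
\end{align*}
So replacing the observation $X_0v+z$ by $X_0\bar v+z$ changes the mean squared error of any $[0,1]$-valued estimator of $X_0$ by at most $\sqrt D$. The same then holds for the minimum error. For the first observation this minimum is $\eps-\E\{\E\{X_0|X_0v+z\}^2\}$. For the second it is $\eps-F(\norm{\bar v}^2)$, because the projection on $\bar v$ is a sufficient statistic.
\end{proof}

\emph{Step 1: extra rows.} Let $W_j=\sqrt{\lambda/n}\,x+z_j$ for $j\ge1$, with fresh independent $z_j\sim\normal(0,I_n)$. A prime on a vector or matrix means that the index $n$ is deleted. Let $\cF_k$ be generated by $Y_\lambda',W_1',\dots,W_k'$, and put $m_k=\E\{x'|\cF_k\}$. This martingale has orthogonal increments, so $\sum_{k\ge0}\E\norm{m_{k+1}-m_k}^2\le n$. We can therefore fix an integer $0\le k\le\sqrt n$ with
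\begin{align}
\E\norm{m_{k+1}-m_k}^2\le\sqrt n . \label{eq:pigeon}
\end{align}
Let $\cG$ be generated by $Y_\lambda,W_1,\dots,W_k$, and write
\begin{align*}
m=m_k,\qquad Q=\norm m^2/n,\qquad p=\E\{x|\cG\},\qquad \widetilde Q=\norm p^2/n .
\end{align*}

\emph{Step 2: the last coordinate.} Beyond $\cF_k$, the data in $\cG$ consist of the last row of $Y_\lambda$ and the last entries of $W_1,\dots,W_k$. As $x_n^2=x_n$, they form the vector
\begin{align*}
x_nv+z,\qquad v=\sqrt{\lambda/n}\,(x',1,\dots,1)\in\reals^{n+k},
\end{align*}
where $z$ is standard Gaussian, and $x_n$, $z$ and $(x',\cF_k)$ are independent. As an observation of $x'$, the vector $v+z$ is equivalent to a copy of $W_{k+1}'$. This has two consequences.

First, apply Lemma~\ref{lem:gauss} conditionally on $\cF_k$. We have $\E D\le\lambda/\sqrt n$ by \eqref{eq:pigeon}, and $\norm{\bar v}^2=\lambda Q+\lambda(k+1)/n$. Hence
\begin{align}
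\E\big|\E\{p_n^2|\cF_k\}-F(\lambda Q)\big|\to0 . \label{eq:cavity}
\end{align}

Second, let $\Delta=\E\{x'|\cG,x_n\}-m$. It vanishes if $x_n=0$, and given $x_n=1$ it has the law of $m_{k+1}-m_k$. Now $\E\{\Delta|\cG\}=p'-m$ and $\E\{x_n\Delta|\cG\}=\E\{x_nx'|\cG\}-p_nm$. By Jensen's inequality and \eqref{eq:pigeon},
\begin{align}
\E\norm{p'-m}^2\le\sqrt n,\qquad \E\norm{\E\{x_nx'|\cG\}-p_nm}^2\le\sqrt n . \label{eq:stable}
\end{align}
In particular $\E|\widetilde Q-Q|\to0$.

\emph{Step 3: symmetry.} Permuting $\{1,\dots,n\}$ preserves the law of $(x,Y_\lambda,W_1,\dots,W_k)$. For the Lipschitz function $g(q)=q-F(\lambda q)$ this gives
\begin{align*}
\E\{\widetilde Q\,g(\widetilde Q)\}=\E\{p_n^2\,g(\widetilde Q)\}.
\end{align*}
Replace $\widetilde Q$ by $Q$, and then $p_n^2$ by $F(\lambda Q)$ using \eqref{eq:cavity}. Each replacement costs $o(1)$, and the result is $\E\{g(Q)^2\}\to0$. Since $g$ has no zero in $(q_+,1]$, it follows that $\limsup_n\E Q^2\le q_+^2$.

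Extra data cannot increase the MMSE. Using symmetry again, then \eqref{eq:stable}, then \eqref{eq:cavity} and $\E|g(Q)|\to0$, we conclude that
\begin{align*}
\Mmmse(\lambda,n)&\ge\frac1{n^2}\E\norm X_F^2-\frac1{n^2}\E\norm{\E\{X|\cG\}}_F^2
=\eps^2-\frac1n\E\norm{\E\{x_nx|\cG\}}^2+o(1)\\
&=\eps^2-\E\{p_n^2Q\}+o(1)=\eps^2-\E Q^2+o(1). \tag*{\qedsymbol}
\end{align*}

This completes the proof of Theorems~\ref{thm:intro} and \ref{thm:main}.

\appendix[Proof of Theorem \ref{thm:exist}]

With several fixed points one has to compare their free energies. At a first-order transition these agree to order $n$, so we compare them to order $\sqrt n$. We use Guerra's interpolation as in \cite{KXZ}, a sharpened form of the fixed-overlap bound of \cite{EK}, and the method of Guerra and Toninelli \cite{GT} for characteristic functions.

The case $\lambda=0$ is covered by Theorem~\ref{thm:main}, so let $\lambda>0$. Constants $C$ depend only on $\eps$ and $\lambda$. The function $F$ is real analytic on $(0,\infty)$, since it is a sum of integrals of a fixed bounded function against the densities $\normal(\pm y/2,y)$. As $\phi'(0)>0>\phi'(1)$, the set $\cM$ consists of solutions of \eqref{eq:fp} and is finite.

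Write $\phi_*=\max\phi$. For $\sigma,\sigma'\in\{0,1\}^n$ put $|\sigma|=\sum_i\sigma_i$ and $R_{\sigma\sigma'}=\<\sigma,\sigma'\>/n$; primes no longer denote deletion. Let $\nu$ be the posterior law of $x$ given $Y_\lambda$, and let $\xi$ be a sample from $\nu$. Then $\Mmmse(\lambda,n)=\eps^2-\E R_{\xi x}^2+o(1)$.

\begin{proposition}\label{prop:loc}
The distance from $R_{\xi x}$ to $\cM$ tends to $0$ in probability.
\end{proposition}

\begin{proposition}\label{prop:clt}
Let $\delta=\omega/\sqrt n$, where $\omega\to\infty$ and $\omega\le\log n$. For $q\in\cM$ put
\begin{align*}
V_q=\log\sum_\sigma\nu(\sigma)\,e^{-\lambda\delta n(R_{\sigma x}-q)^2/2}.
\end{align*}
The differences $(V_q-V_{q'})/\sqrt n$ converge jointly in law to $\Gamma_q-\Gamma_{q'}$. The coordinates of $\Gamma$ are almost surely distinct.
\end{proposition}

We first deduce the theorem. Choose $\eta\to0$ so that $R_{\xi x}$ is within $\eta$ of $\cM$ with probability tending to one. Then choose $\omega$ with $\omega\eta^2\to0$. Let $\hq$ maximize $V_q$. Since $V_{\hq}\le0$,
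\begin{align*}
\sum_{q\ne\hq}\nu\{\sigma:|R_{\sigma x}-q|\le\eta\}\le\sum_{q\ne\hq}\exp\big\{\lambda\omega\eta^2\sqrt n/2+V_q-V_{\hq}\big\}.
\end{align*}
By Proposition~\ref{prop:clt}, the right side tends to $0$ in probability, and $\hq$ converges in law to $\arg\max_q\Gamma_q$. Hence $R_{\xi x}$ has the same limit in law. \hfill\qedsymbol

\subsection{Interpolation}

Let $B$ be an independent standard Brownian motion in $\reals^n$. Define
\begin{align*}
\ell_i(s)=\log\big(1-\eps+\eps e^{sx_i+B_i(s)-s/2}\big),\qquad S(r)=\sum_{i=1}^n\big(\ell_i(\lambda r)-\E\ell_i(\lambda r)\big).
\end{align*}
With $\pi_i(s)=\E\{x_i|sx_i+B_i(s)\}\in(0,1)$, It\^o's formula gives
\begin{align}
\md\ell_i=\pi_i\,\md B_i+(\pi_ix_i-\pi_i^2/2)\,\md s . \label{eq:ito}
\end{align}
Thus $\E\ell_i(\lambda r)=\phi(r)+\lambda r^2/4$. Doob's inequality for the martingale part, and independence over $i$ for the centered drift, give for every interval $J\subseteq[0,1]$
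\begin{align}
\E\sup_{r,r'\in J}|S(r)-S(r')|^2\le Cn|J| . \label{eq:doob}
\end{align}

For $q\in\cM$, $t\in[0,1]$ and $\theta\in\reals$, and with $P$ the prior of $x$, set
\begin{align*}
G_{t,q}(\sigma)&=\sqrt{t\lambda/n}\,\sum_{i\le j}Z_{ij}\sigma_i\sigma_j+\sqrt{1-t}\,\<\sigma,B(\lambda q)\>,\qquad
c_{t,q}(R)=\frac{t\lambda}2(nR^2+R)+(1-t)\lambda nqR,\\
H^\theta_{t,q}(\sigma)&=\log P(\sigma)+G_{t,q}(\sigma)+c_{t,q}(R_{\sigma x})-\frac12c_{t,q}(R_{\sigma\sigma})
+\frac{\lambda n}4\big[\theta(R_{\sigma x}-q)^2-(1-t)q^2\big]-n\phi_* .
\end{align*}
The covariance of $G_{t,q}(\sigma)$ and $G_{t,q'}(\sigma')$ is $c_{t,q\wedge q'}(R_{\sigma\sigma'})$. Let
\begin{align*}
\oL_q(t,\theta)=\log\sum_\sigma e^{H^\theta_{t,q}(\sigma)},\qquad
L_q(t,\theta)=\log\sum_{|\sigma|=|x|}e^{H^\theta_{t,q}(\sigma)},\qquad u_q=\E L_q .
\end{align*}
The function $H^0_{1,q}$ does not depend on $q$, and $\nu\propto e^{H^0_{1,q}}$. So $V_q=\oL_q(1,-2\delta)-\oL$, where $\oL=\oL_q(1,0)$.

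Given $(x,Z,B)$, draw $\sigma_q,\sigma_q'$ for $q\in\cM$ independently, with weights $e^{H^\theta_{t,q}}$ on $\{|\sigma|=|x|\}$. Put
\begin{align*}
a_q(t,\theta)=\E(R_{\sigma_qx}-q)^2,\qquad b_q(t,\theta)=\E(R_{\sigma_q\sigma_q'}-q)^2 .
\end{align*}
Note that $u_q$ is convex in $\theta$, with $\partial_\theta u_q=\lambda na_q/4$.

Let $\Psi$ be a smooth function of $(L_q(t,\theta))_{q\in\cM}$ with bounded first and second derivatives; it may also depend on $x$. Write $\dot c_q(R)=\partial_tc_{t,q}(R)=\frac{\lambda n}2[(R-q)^2-q^2]+O(1)$. Differentiate $\E\Psi$ in $t$ and integrate by parts in $(Z,B)$, with $x$ fixed. The coefficient of $\partial_q\Psi$ is then $\dot c_q(R_{\sigma_qx})-\frac12\dot c_q(R_{\sigma_q\sigma'_q})+\lambda nq^2/4$, and that of $\partial_{qq'}\Psi$ is $\frac12\dot c_{q\wedge q'}(R_{\sigma_q\sigma'_{q'}})$. Therefore
\begin{align}
\frac{\md}{\md t}\E\Psi={}&\frac{\lambda n}4\sum_q\E\Big\{\partial_q\Psi\,\big[2(R_{\sigma_qx}-q)^2-(R_{\sigma_q\sigma_q'}-q)^2\big]\Big\}\nonumber\\
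&+\frac{\lambda n}4\sum_{q,q'}\E\Big\{\partial_{qq'}\Psi\,\big[(R_{\sigma_q\sigma'_{q'}}-q\wedge q')^2-(q\wedge q')^2\big]\Big\}
+O\big(\norm{\nabla\Psi}_\infty+\norm{\nabla^2\Psi}_\infty\big). \label{eq:interp}
\end{align}
In particular,
\begin{align}
\partial_tu_q=\frac{\lambda n}4(2a_q-b_q)+O(1). \label{eq:sumrule}
\end{align}

When $\theta=0$, the vector $\sigma_q$ is a sample from the posterior of $x$ given $|x|$, $Y_{t\lambda}$ and $(\sqrt{1-t}\,sx+B(s))_{s\le\lambda q}$. These data increase with $q$. Hence
\begin{align}
(\sigma_q,\sigma'_{q'})\ \text{ has the law of }\ (\sigma_q,x)\qquad\text{if }\theta=0\text{ and }q\le q', \label{eq:nishi}
\end{align}
and so $b_q(t,0)=a_q(t,0)$. Also $\oL_q(0,0)=S(q)$, and the mean of $\oL_q(0,0)-L_q(0,0)\ge0$ is a conditional entropy of $|x|$. This gives the first bound below, and \eqref{eq:sumrule} then gives the second:
\begin{align}
\E|L_q(0,0)-S(q)|\le\log(n+1),\qquad u_q(t,0)=\frac{\lambda n}4\int_0^ta_q(s,0)\,\md s+O(\log n). \label{eq:start}
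\end{align}

\begin{lemma}\label{lem:upper}
For any $g:[0,1]\to\reals$, with $\rho$ ranging over $\{0,1/n,\dots,1\}$ and $r=t\rho+(1-t)q$,
\begin{align*}
\E\log\sum_\sigma e^{H^0_{t,q}(\sigma)+ng(R_{\sigma x})}
\le\E\max_\rho\Big\{S(r)+n\Big[\phi(r)-\phi_*+g(\rho)-\frac\lambda4t(1-t)(\rho-q)^2\Big]\Big\}+C\log n .
\end{align*}
\end{lemma}

\begin{proof}
Fix $x$, and put $\rho_\sigma=R_{\sigma x}$ and $r_\sigma=t\rho_\sigma+(1-t)q$. With an independent scalar Brownian motion $\beta$, define
\begin{align*}
U(\sigma)=G_{t,q}(\sigma)+\beta(t\lambda n\rho_\sigma^2/2),\qquad \widetilde U(\sigma)=\<\sigma,B(\lambda r_\sigma)\> .
\end{align*}
By Jensen's inequality, adding the $\beta$ term to the exponent can only increase the left side. The covariance of $U$ exceeds that of $\widetilde U$ by
\begin{align*}
\frac{t\lambda n}2(R_{\sigma\sigma'}-\rho_\sigma\wedge\rho_{\sigma'})^2+\frac{t\lambda}2R_{\sigma\sigma'}\ge0 .
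\end{align*}
Kahane's inequality \cite{Kah} then says that, for any fixed weights $w_\sigma>0$, the quantity $\E\log\sum_\sigma w_\sigma e^{U(\sigma)-\E U(\sigma)^2/2}$ does not decrease when $U$ is replaced by $\widetilde U$. After this replacement the exponent is, with $\rho=\rho_\sigma$ and $r=r_\sigma$,
\begin{align*}
\log P(\sigma)+\sum_i\sigma_i\Big(\lambda rx_i+B_i(\lambda r)-\frac{\lambda r}2\Big)
-\frac{\lambda n}4\big[r^2+t(1-t)(\rho-q)^2\big]+n\big(g(\rho)-\phi_*\big)+O(1).
\end{align*}
For each of the $n+1$ values of $\rho$, freeze $\rho$ and $r$ and extend the sum to all $\sigma$. The first two terms then contribute $\exp\sum_i\ell_i(\lambda r)=\exp\{S(r)+n\phi(r)+\lambda nr^2/4\}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:loc}}

Take $t=1$ and $g=\phi_*-\phi$ in Lemma~\ref{lem:upper}. Its right side is at most $C\sqrt n$ by \eqref{eq:doob}. By Jensen's inequality, its left side is at least $\E\oL+n\E g(R_{\xi x})$. Also $\E\oL\ge u_q(1,0)\ge-C\log n$ by \eqref{eq:start}. So $\E\{\phi_*-\phi(R_{\xi x})\}\le C/\sqrt n$, and the claim follows by continuity of $\phi$. \hfill\qedsymbol

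\subsection{Proof of Proposition \ref{prop:clt}}

We interpolate with $\theta=0$ up to time $t_0=1-4\delta$, and with $\theta=-2\delta$ afterwards.

\emph{Step 1: an upper bound.} We claim that
\begin{align}
u_q(t,\theta)\le\E\oL_q(t,\theta)\le o(\sqrt n)\qquad\text{uniformly over }t\in[0,1],\ \theta\le t(1-t)-\delta . \label{eq:upper}
\end{align}
By Lemma~\ref{lem:upper} and $\E S(q)=0$, it suffices to bound $\E\max_\rho\{S(r)-S(q)-\frac\lambda4\omega\sqrt n(\rho-q)^2\}$. Note that $|r-q|\le|\rho-q|$. By \eqref{eq:doob}, the range $|\rho-q|\le\omega^{-1/4}$ contributes at most $C\omega^{-1/8}\sqrt n$. The remaining range contributes at most $\E(\sup_r|S(r)-S(q)|-\frac\lambda4\sqrt{\omega n})_+\le C\sqrt{n/\omega}$. This proves \eqref{eq:upper}.

\emph{Step 2: up to time $t_0$.} For large $n$ we have $t_0(1-t_0)\ge3\delta$, so \eqref{eq:upper} applies at $t_0$ for all $\theta\le2\delta$. With \eqref{eq:start} it gives $u_q(t_0,0)=o(\sqrt n)$. By convexity, $u_q(t_0,-2\delta)\ge2u_q(t_0,0)-u_q(t_0,2\delta)$, so $u_q(t_0,-2\delta)=o(\sqrt n)$ as well. Using \eqref{eq:start} and the fact that $L_q$ is nondecreasing in $\theta$, we get
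\begin{align}
n\int_0^{t_0}a_q(t,0)\,\md t=o(\sqrt n),\qquad \E|L_q(t_0,0)-L_q(t_0,-2\delta)|=o(\sqrt n). \label{eq:early}
\end{align}

\emph{Step 3: after time $t_0$.} We first show that, for $0\le h\le4\delta$,
\begin{align}
u_q(t_0+h,\theta)+u_q(t_0-h,\theta)-2u_q(t_0,\theta)\ge-Cnh^2-o(1). \label{eq:semi}
\end{align}
Condition on $x$ and let $M=|x|/n$. The event $M<\eps/2$ has exponentially small probability, and $\E\{L_q|x\}$ is $Cn$-Lipschitz in $t$ by the computation leading to \eqref{eq:interp}. So this event contributes $o(1)$.

Suppose $M\ge\eps/2$, and put $T=1+\eps^2/8$. On $\{|\sigma|=|x|\}$, the kernel $R_{\sigma\sigma'}-M^2=\<\sigma-M{\bf 1},\sigma'-M{\bf 1}\>/n$ is positive semidefinite. By the Schur product theorem and $TM^2\ge2(T-1)q$, so is
\begin{align*}
c_{T,q}(R)=\frac{\lambda n}2\Big[TR(R-M^2)+\big(TM^2-2(T-1)q\big)R\Big]+\frac{T\lambda}2R .
\end{align*}
Since $c_{t,q}$ is affine in $t$, we may realize $G_{t,q}$ on this set as $\sqrt{t/T}\,G^{(1)}+\sqrt{1-t/T}\,G^{(0)}$, with independent Gaussian fields of covariances $c_{T,q}$ and $c_{0,q}$. The other terms of $H^\theta_{t,q}$ are affine in $t$. Hence, for $t\in[1/2,1]$,
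\begin{align*}
\partial_t^2L_q\ge-\max_\sigma|\partial_t^2H^\theta_{t,q}(\sigma)|\ge-C\max_\sigma\big(|G^{(1)}(\sigma)|+|G^{(0)}(\sigma)|\big).
\end{align*}
The last maximum has mean $O(n)$, because each field consists of at most $2^n$ Gaussian variables of variance $O(n)$. This proves \eqref{eq:semi}.

Since $n\delta^2\le\log^2n$, Step 2 together with \eqref{eq:upper} and \eqref{eq:semi} gives $u_q(t,-2\delta)=o(\sqrt n)$ uniformly on $[t_0,1]$. On that interval, convexity in $\theta$ and \eqref{eq:upper} give
\begin{align*}
\frac{\lambda n\delta}4\,a_q(t,-2\delta)\le u_q(t,-\delta)-u_q(t,-2\delta)\le o(\sqrt n).
\end{align*}
This bounds the integral of $a_q$ over $[t_0,1]$, and \eqref{eq:sumrule} then bounds that of $b_q$. Using also $L_q\le\oL_q$ and \eqref{eq:upper}, we obtain
\begin{align}
n\int_{t_0}^1(a_q+b_q)(t,-2\delta)\,\md t=o(\sqrt n),\qquad \E|\oL_q(1,-2\delta)-L_q(1,-2\delta)|=o(\sqrt n). \label{eq:late}
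\end{align}

\emph{Step 4: characteristic functions.} Fix real numbers $\alpha_0$ and $(\alpha_q)_{q\in\cM}$, and put
\begin{align*}
\chi(t,\theta)=\E\exp\Big\{\frac{\rm i}{\sqrt n}\Big(\alpha_0(|x|-n\eps)+\sum_q\alpha_qL_q(t,\theta)\Big)\Big\},\qquad
\kappa=\frac\lambda4\sum_{q,q'}\alpha_q\alpha_{q'}(q\wedge q')^2 .
\end{align*}
At $\theta=0$, Eqs.~\eqref{eq:interp} and \eqref{eq:nishi} give $\partial_t\chi=\kappa\chi+O(\sqrt n\sum_qa_q+n^{-1/2})$. At $\theta=-2\delta$, Eq.~\eqref{eq:interp} gives $\partial_t\chi=O(\sqrt n\sum_q(a_q+b_q)+1)$. By \eqref{eq:early} and \eqref{eq:late},
\begin{align*}
\chi(1,-2\delta)=\chi(t_0,-2\delta)+o(1)=\chi(t_0,0)+o(1)=e^\kappa\chi(0,0)+o(1).
\end{align*}
By \eqref{eq:start}, the limit of $\chi(0,0)$ is given by the central limit theorem for the i.i.d.\ vectors $(x_i,(\ell_i(\lambda q))_{q\in\cM})$. L\'evy's continuity theorem and \eqref{eq:late} now show that $n^{-1/2}(|x|-n\eps,(\oL_q(1,-2\delta))_{q\in\cM})$ converges in law to a centered Gaussian vector $(\Gamma_0,(\Gamma_q)_{q\in\cM})$, with
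\begin{align}
\Cov(\Gamma_q,\Gamma_{q'})=\Cov\big(\ell_1(\lambda q),\ell_1(\lambda q')\big)-\frac\lambda2(q\wedge q')^2 \label{eq:cov}
\end{align}
and $\Cov(\Gamma_0,\Gamma_q)=\Cov(x_1,\ell_1(\lambda q))$. This gives the stated limit of the differences $(V_q-V_{q'})/\sqrt n$.

Finally, the drift in \eqref{eq:ito} is positive when $x_1=1$ and negative when $x_1=0$. So $\Cov(\Gamma_0,\Gamma_q)$ is strictly increasing in $q$, and $\Gamma_q-\Gamma_{q'}$ has positive variance whenever $q\ne q'$. \hfill\qedsymbol

\end{document}
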